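# De-regularized Ensemble Distillation Matches Centralized Training Beyond Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

In federated ensemble distillation, clients exchange only predictions on unlabeled public inputs. Guarantees that this matches centralized training with many small clients have been confined to kernel regression. We prove such a guarantee for arbitrary bounded models, including deep networks of finite width, trained by sampling from the Gibbs distribution. Our algorithm is a nonlinear form of the de-regularization trick of Park, Hong and Hwang: each client trains once with and once without its private data, and uploads the difference of the predictions. With as many public inputs as there are private samples in total, its limit satisfies the oracle inequality of centralized training up to an absolute constant, even with one sample per client. With polynomially more public inputs, it reproduces the centrally trained model itself. It does so in polynomially many rounds whenever the centralized problem satisfies Poincaré inequalities along an annealing path. The trick cannot be dropped: on a task that our algorithm learns from polynomially many samples, plain ensemble distillation with the same networks learns nothing from exponentially many clients and public inputs.

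## 1. Introduction

Federated learning (FL) trains models on data that stay with their owners (McMahan et al., 2017). Its standard algorithms average parameters, so all clients must adopt and disclose one architecture. Ensemble distillation (Li & Wang, 2019; Lin et al., 2020) offers a way around this. Clients report predictions on unlabeled public inputs, the server merges them into pseudo-labels, and clients retrain on these together with their own data.

The basic question is whether this exchange is worth as much as pooling the data. Park et al. (2023) gave a positive answer for kernel ridge regression (KRR). They observed that repeated distillation amplifies regularization, and they undid the effect by inverting the kernel smoother, a step they called the *de-regularization trick*. Park et al. (2024) then obtained nearly minimax rates for kernel gradient descent. Both proofs use a shared kernel and estimators that are linear in the labels. They do not cover networks that learn features, which can be polynomially better than every linear estimator (Suzuki, 2019). Park et al. (2023, Section 5.6) raise the case of neural networks and leave it open.

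Two obstacles appear beyond kernels. There is no smoother to invert. Also, a flexible model can fit its private labels without changing any public prediction, and then it tells the others nothing. We show that the second obstacle defeats plain ensemble distillation, and that one modification overcomes both. With $n$ denoting the total number of private samples, our results are the following.

1. First, we give a task on $\{\pm1\}^d$ that two-layer ReLU networks learn from $\tilde O(d^3)$ pooled samples. Plain ensemble distillation learns nothing on it, for any loss weights, even with $e^{d/20}$ private samples and public inputs (Section 5.2).

2. Second, we define de-regularization for arbitrary models, using only training and prediction (Section 5.3). With $n$ public inputs, the limit satisfies the centralized oracle inequality. Deep networks therefore attain their nearly minimax rates for compositional targets, however many clients share the data. A version of the bound allows different architectures (Section 5.4).

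3. Third, for models with $P$ parameters, $\tilde O(n^2P/\varepsilon^2)$ public inputs suffice to reproduce the centrally trained model within error $O(\varepsilon)$. The number of rounds is polynomial under a mixing condition on the *centralized* problem alone (Section 5.5).

4. Lastly, in this generality, order $n$ public inputs are needed, and polynomial communication is impossible without a further condition (Section 5.6).

Throughout, training is idealized as exact sampling from a Gibbs distribution, both for the clients and for the centralized benchmark.

## 2. Related Works

**Distillation in FL:** Park et al. (2023; 2024) are the closest works. The second needs fewer than $n$ public inputs for kernels, and we do not improve on it in that setting. Afonin & Karimireddy (2022) asked for FL protocols that use only training and prediction, and studied two KRR agents. Recent analyses treat linear shrinkage estimators (Lecoiu et al., 2026) and the averaging of logits under bandwidth limits (Dubey & Huo, 2026). We know of no earlier centralized-rate guarantee for ensemble distillation with nonlinear learners and arbitrarily small clients.

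**Combining Posteriors:** The limiting law of our pseudo-labels has the form of the Bayesian committee machine (Tresp, 2000), which treats datasets as independent given the function values at query points. It is a standard approximation for Gaussian processes (Quiñonero-Candela & Rasmussen, 2005), and Hasan et al. (2024) use it in one-round FL. We bound the error of this approximation for arbitrary priors and show how to sample from it by exchanging predictions. The plain algorithm of Section 5.2 is a prediction-space version of global consensus Monte Carlo (Rendell et al., 2021). Obtaining a gradient from the difference between a nudged and a free equilibrium is the idea of equilibrium propagation (Scellier & Bengio, 2017).

**Gibbs Estimators and Sampling:** We use the information inequality of Zhang (2006). Centralized bounds for sparse network priors are known (Polson & Ročková, 2018; Chérief-Abdellatif, 2020). Our discretization estimates follow ideas of Dalalyan (2017) and Das et al. (2023).

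## 3. Backgrounds

### 3.1. Preliminaries and Notations

Let $(x,y)\sim\rho$ have input marginal $\rho_x$, and put $f_0(x)=\mathbf E[y\mid x]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho_x)$, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes absolute constants.

A *model* is a jointly measurable family of functions $f_\theta$ with a prior $\pi$ on $\theta$. We usually write $f\sim\pi$ and suppress $\theta$.

**Assumption 3.1.** Labels satisfy $|y|\le1$, and all functions in all models take values in $[-1,1]$.

Clipping enforces the second condition.

### 3.2. Gibbs Learners and the Centralized Benchmark

For a labeled dataset $D$, let $\mathcal L_D(f)=\sum_{(x,y)\in D}(f(x)-y)^2$. *Training* on $D$ means drawing from

$$\pi[D](df)\propto e^{-\mathcal L_D(f)/4}\,\pi(df).$$

For a Gaussian prior on the weights of a network, this is the equilibrium of Langevin training with weight decay. Define

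$$R_\pi(h;M)=\inf_q\Big\{\mathbf E_{f\sim q}\|f-h\|^2+\frac{4\,\mathrm{KL}(q\|\pi)}{M}\Big\},\qquad R_\pi(M)=R_\pi(f_0;M).$$

Our benchmark is the following standard oracle inequality (cf. Zhang, 2006).

**Theorem 3.2.** *If $D$ consists of $n$ independent samples from $\rho$ and $f\sim\pi[D]$, then $\mathbf E\|f-f_0\|^2\le3R_\pi(n)$.*

Our main example is the **sparse network prior**. Take clipped ReLU networks on $[-1,1]^d$ with $L$ affine layers, hidden width $W\ge\max(d,10)$, and $P\le2LW^2$ parameters. Draw $s\in\{1,\dots,P\}$ with probability proportional to $2^{-s}$. Choose $s$ parameters uniformly, draw them independently and uniformly from $[-W,W]$, and set the others to zero. Let $\mathcal F_s$ be the set of networks obtainable with a given $s$. Then

$$R_\pi(n)\le C\inf_{s}\inf_{f\in\mathcal F_s}\Big\{\|f-f_0\|^2+\frac{sL\log(nW)}{n}\Big\}.\tag{1}$$

Both facts are proved in Appendix A for completeness.

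## 4. Gibbs Learners with Knowledge Distillation

Let $Z=(z_1,\dots,z_{N_p})$ be independent draws from $\rho_x$, and let $f(Z)$ be the vector of predictions of $f$ on $Z$. For pseudo-labels $u\in\mathbb R^{N_p}$, write

$$\pi[u](df)\propto e^{-|f(Z)-u|^2/4}\,\pi(df).$$

**Proposition 4.1.** *Fix a teacher $h$ with values in $[-1,1]$. Let $u=h(Z)+\xi$, where $\xi$ is zero or an independent standard Gaussian vector, and let $g\sim\pi[u]$. Then:*

*(a) $\mathbf E\|g-h\|^2\le3R_\pi(h;N_p)$.*

*(b) $\mathbf E\|g-f_0\|^2\le12R_\pi(N_p)+14\|h-f_0\|^2$.*

*(c) If $\delta^2\ge\max(R_\pi(h;N_p),1/N_p)$ and $0<a\le1/(6\delta)$, then $\mathbf Ee^{a\|g-h\|}\le e^{4a\delta}$.*

The proof is in Appendix A.

## 5. Gibbs Learners with Ensemble Distillation in FL

### 5.1. Problem Formulation

- There are $m$ clients. Client $j$ has a prior $\pi_j$ and a dataset $D_j$ of size $N$. We put $n=mN$, $D=\bigcup_jD_j$ and $\mathcal L_j=\mathcal L_{D_j}$.
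- All samples are independent. Unless stated otherwise, they have law $\rho$.
- Everyone sees the public inputs $Z$, which are independent of $D$.
- The server has a prior $\pi_0$. Any client can lend its own model for this role.

We abbreviate $R_j=R_{\pi_j}$. For $\tau\in[0,1]$, let $\pi_j[u,\tau D_j]\propto e^{-\tau\mathcal L_j/4}\,\pi_j[u]$.

### 5.2. Ensemble Distillation without De-regularization

Fix weights $\alpha,\beta>0$. In each round of *plain ensemble distillation*, client $j$ draws $f_j$ from the law proportional to

$$e^{-\alpha\mathcal L_j(f)-\beta|f(Z)-u|^2}\pi_j(df).$$

The server then sets $u=\bar f(Z)+(2\beta m)^{-1/2}\xi$, where $\bar f=\frac1m\sum_jf_j$ and $\xi$ is standard Gaussian. This is the sampling counterpart of Algorithm 1 of Park et al. (2023). It converges in law to a limit that does not depend on the initial pseudo-labels.

**Theorem 5.1.** *Let $d\ge10$ and let $\rho_x$ be uniform on $\{\pm1\}^d$. Let all clients use the sparse network prior $\pi$ with $L=2$ and $W=2d^3$. There is a target $f_0:\{\pm1\}^d\to\{\pm1\}$, with labels $y=f_0(x)$, such that:*

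*(a) $R_\pi(n)\le Cd^3\log^2d/n$ for all $n$.*

*(b) If $N\le d$ and $n,N_p\le e^{d/20}$, then for all $\alpha,\beta>0$ and every $j$, the limit of plain ensemble distillation satisfies*

$$\mathbf E\|f_j-f_0\|^2\ge1-C\sqrt{\log d/d}.$$

*The same bound holds for the ensemble $\bar f$.*

The zero function has risk $1$, so essentially nothing is learned. The cause is memorization. Each client can fit its labels with neurons that are inactive on all of $Z$, at a cost in log prior mass that does not grow with $m$. A shared feature, by contrast, is charged to all $m$ priors. The proof is in Appendix B.1.

### 5.3. De-regularization for Arbitrary Models

The server of Park et al. (2023) replaces the averaged prediction by the labels $u$ that KRR maps to it. At a fixed point, therefore,

$$\sum_j\big(f_j(Z)-g(Z)\big)=0,$$

where $g$ is trained on $u$ alone. This equation contains no inverse and makes sense for any learner. Algorithm 1 moves $u$ along its left side and adds one copy of the regularization and some noise.

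---

**Algorithm 1** De-regularized Ensemble Distillation for Arbitrary Models

**Input:** $t\in\mathbb N$. Put $\gamma=t^{-2/3}$. Each $\xi$ below is a fresh standard Gaussian vector.

The server draws $h\sim\pi_0$ and sets $u=h(Z)+\xi$.

**For** $\tau=1/n,2/n,\dots,1$, repeat the following round $t$ times:

1. Client $j$ trains $f_j\sim\pi_j[u,\tau D_j]$ and $g_j\sim\pi_j[u]$, and uploads $f_j(Z)-g_j(Z)$.
2. The server draws $h$ from the law proportional to $e^{-|h(Z)-u|^2/2}\pi_0(dh)$ and broadcasts

$$u\leftarrow u+\gamma\Big(h(Z)-u+\frac12\sum_{j=1}^m\big(f_j(Z)-g_j(Z)\big)\Big)+\sqrt{2\gamma}\,\xi.$$

**Output:** client $j$ trains $f_j\sim\pi_j[u,D_j]$.

---

No party needs to know another party's architecture, and the server uses only the sum of the messages.

To describe the limit, fix $Z$ and let $\Pi$ be the law of $(h,u,g_1,\dots,g_m)$ generated by

$$h\sim\pi_0,\qquad u=h(Z)+\xi,\qquad g_j\sim\pi_j[u]\ \text{ independently}.$$

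This is a random teacher with $m$ students. The private loss can be charged to the students or to the teacher:

$$\Pi^{\rm fed}_\tau\propto e^{-\frac\tau4\sum_j\mathcal L_j(g_j)}\,\Pi,\qquad\Pi^{\rm cen}_\tau\propto e^{-\frac\tau4\sum_j\mathcal L_j(h)}\,\Pi.\tag{2}$$

Under $\Pi_1^{\rm cen}$, the teacher is exactly the centrally trained model $h\sim\pi_0[D]$.

**Theorem 5.2.** *For every $D$ and $Z$, as $t\to\infty$, the final $(u,f_1,\dots,f_m)$ of Algorithm 1 converges in total variation to the law of $(u,g_1,\dots,g_m)$ under $\Pi_1^{\rm fed}$.*

The proof is in Appendix B.2. We refer to this limit as $t=\infty$.

### 5.4. The Centralized Oracle Inequality

**Theorem 5.3.** *For arbitrary priors and all $m,N,N_p\ge1$, Algorithm 1 with $t=\infty$ satisfies*

$$\frac1m\sum_{j=1}^m\mathbf E\|f_j-f_0\|^2\le\mathcal E:=42\,R_0(n)+\frac{36}{m}\sum_{j=1}^mR_j(N_p).$$

*In particular, if all priors equal $\pi$ and $N_p\ge n$, then every client has*

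$$\mathbf E\|f_j-f_0\|^2\le78\,R_\pi(n).$$

*For general priors, if client $j$ finally distills the ensemble $\bar f$ on $N_p$ fresh public inputs, the resulting model has expected squared error at most $14\mathcal E+12R_j(N_p)$.*

The proof is in Appendix B.3. The bound depends on $m$ and $N$ only through their product. The complexity of each client's own model is divided by the *public* sample size, so a poorly matched prior can be compensated for with unlabeled data.

On the task of Theorem 5.1, Algorithm 1 with $N_p=n$ has risk $O(d^3\log^2d/n)$. De-regularization thus gives an exponential improvement for the same learner.

Combining Theorem 5.3 with (1) gives the guarantee for deep networks.

**Corollary 5.4.** *If everyone uses the sparse network prior and $N_p\ge n$, then with $t=\infty$ every client satisfies*

$$\mathbf E\|f_j-f_0\|^2\le C\inf_s\inf_{f\in\mathcal F_s}\Big\{\|f-f_0\|^2+\frac{sL\log(nW)}n\Big\}.$$

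For example, let $f_0=\varphi_q\circ\dots\circ\varphi_0$ on $[0,1]^d$, where each component of $\varphi_i$ is a $\beta_i$-Hölder function of $t_i$ variables. Put

$$\beta_i^*=\beta_i\prod_{l>i}\min(\beta_l,1),\qquad\phi_n=\max_in^{-2\beta_i^*/(2\beta_i^*+t_i)}.$$

Schmidt-Hieber (2020, proof of Theorem 1) approximates $f_0$ with squared uniform error $O(\phi_n)$ by a network of depth $L\asymp\log n$, width at most $n$, and $O(n\phi_n\log n)$ nonzero parameters in $[-1,1]$. With this depth and $W=n$, every client therefore attains the rate $\phi_n\log^3n$. This is minimax optimal up to the logarithm when $t_i$ does not exceed the input dimension of any earlier $\varphi_l$ (ibid., Theorem 3).

*Remark 5.5 (Arbitrary partitions).* Suppose the prior is common, $N_p\ge n$, and an IID sample of size $n$ is divided among the clients in any way, possibly depending on the labels. Each client can simulate one virtual client per sample and upload the sum of their messages. The process is then Algorithm 1 with $N=1$, whatever the partition. After the final distillation step, every client has risk at most $CR_\pi(n)$.

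### 5.5. Reproducing Centralized Training in Polynomially Many Rounds

Theorem 5.3 compares risk bounds at $t=\infty$. We now compare the trained models themselves and bound the number of rounds. Here the clients may have different distributions of $(x,y)$. We require only that their input marginals satisfy $\rho_j\le\kappa^2\rho_x$. If $\rho_x$ is their average, $\kappa^2=m$ always works.

Call $D$ **$\Gamma$-mixing** if the following holds for some $G$ and $C_P$ with $C_PG^2\le\Gamma$. The prior $\pi_0$ has a density on $\mathbb R^P$, the map $\theta\mapsto f_\theta(x)$ is $G$-Lipschitz for every $x$, and each centralized law proportional to $e^{-\tau\mathcal L_D/4}\pi_0$, for $\tau\in\{1/n,\dots,1\}$, satisfies

$$\operatorname{Var}F(\theta)\le C_P\,\mathbf E|\nabla F(\theta)|^2\quad\text{for all Lipschitz }F.$$

This is a standard condition for rapid mixing of centralized annealed Langevin training.

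**Theorem 5.6.** *Let $\varepsilon\in(0,1)$. Suppose that $\delta^2\ge1/N_p$, that $R_j(h;N_p)\le\delta^2$ for all $j\ge1$ and $\pi_0$-almost all $h$, and that $\kappa n\delta\le\varepsilon/2000$.*

*(a) Given $(D,Z)$, the output of Algorithm 1 with $t=\infty$ can be coupled with a centrally trained model $h\sim\pi_0[D]$ so that $\mathbf E\|f_j-h\|\le2\varepsilon$ for every $j$.*

*(b) Suppose also that $D$ is $\Gamma$-mixing with probability at least $1-\varepsilon$. Then (a) holds with $8\varepsilon$ in place of $2\varepsilon$ for every finite*

$$t\ge\big(2nN_p(1+\Gamma)/\varepsilon\big)^{C}.$$

The proof is in Appendix B.4. Algorithm 1 uses $nt$ rounds in total.

The condition on $\delta$ says that each client can imitate the server's models. Suppose, for example, that everyone uses the uniform prior on $[-1,1]^P$ for a model with $G\ge1$. Taking $q$ uniform on the parameters within $(G^2PN_p)^{-1/2}$ of those of $h$ in each coordinate gives $\delta^2\le CP\log(2GPN_p)/N_p$. So $N_p=\tilde O(\kappa^2n^2P/\varepsilon^2)$ suffices.

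The mixing condition holds with polynomial $\Gamma$ for linearly parametrized models with a log-concave prior, polynomial diameter and polynomial $G$ (Bobkov, 1999). For deep networks it is an assumption, and it can fail. Part (b) says that when it holds, exchanging only predictions costs at most a polynomial factor.

### 5.6. Limits of These Guarantees

**Proposition 5.7.**

*(a) For $1\le K\le N+N_p$, there are a prior and a family of targets with $R_\pi(M)\le3K/M$ for all $M$, with the following property. Consider any protocol whose client messages are formed from predictions on $Z$ of Gibbs learners, with pseudo-labels and loss weights chosen by the server. Each client has risk at least $K/(4(N+N_p))$ for some target.*

*(b) For $N=1$ and every $K$, there are a prior and a family of targets with $R_\pi(n)\le4\log K/n$, with the following property. In any protocol that communicates at most $B\ge1$ bits, each client has risk at least $1-10\sqrt{nB/K}$ for some target.*

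By (a), the centralized bound requires $N+N_p\gtrsim n$ in general. In (b), take $K=\lceil e^{\sqrt n}\rceil$. Centralized training then succeeds, while every protocol with polynomially many bits fails. Part (b) is a variant of the hide-and-seek bound of Shamir (2014). The proofs are in Appendix B.5.

## 6. Conclusions

The de-regularization trick does not depend on kernels. Subtracting the predictions of a model trained without private data gives ensemble distillation the oracle inequality of centralized training for every prior, and omitting the subtraction can cost exponentially. The analysis assumes exact local sampling, the polynomial in Theorem 5.6 has large degree, and we make no privacy claim. It remains open whether polynomially many rounds suffice under the mixing condition with only $n$ public inputs.

## References

Afonin, A. and Karimireddy, S. P. Towards model agnostic federated learning using knowledge distillation. *ICLR*, 2022.

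Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Bobkov, S. G. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27, 1999.

Chérief-Abdellatif, B.-E. Convergence rates of variational inference in sparse deep learning. *ICML*, 2020.

Dalalyan, A. S. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *JRSS B*, 79, 2017.

Das, A., Nagaraj, D., and Raj, A. Utilising the CLT structure in stochastic gradient based sampling. *COLT*, 2023.

Dubey, P. and Huo, X. Matching rates and optimal allocation for federated probe-logit distillation under heterogeneous bandwidth budgets. arXiv:2605.29642, 2026.

Hasan, M., Zhang, G., Guo, K., Chen, X., and Poupart, P. Calibrated one round federated learning with Bayesian inference in the predictive space. *AAAI*, 2024.

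Lecoiu, R., Mukherjee, D., and Sur, P. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.

Li, D. and Wang, J. FedMD: Heterogenous federated learning via model distillation. arXiv:1910.03581, 2019.

Lin, T., Kong, L., Stich, S. U., and Jaggi, M. Ensemble distillation for robust model fusion in federated learning. *NeurIPS*, 2020.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Park, S., Hong, K., and Hwang, G. Towards understanding ensemble distillation in federated learning. *ICML*, 2023.

Park, S., Hong, K., and Hwang, G. A kernel perspective on distillation-based collaborative learning. *NeurIPS*, 2024.

Polson, N. and Ročková, V. Posterior concentration for sparse deep learning. *NeurIPS*, 2018.

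Quiñonero-Candela, J. and Rasmussen, C. E. A unifying view of sparse approximate Gaussian process regression. *JMLR*, 6, 2005.

Rendell, L., Johansen, A., Lee, A., and Whiteley, N. Global consensus Monte Carlo. *J. Comput. Graph. Stat.*, 30, 2021.

Scellier, B. and Bengio, Y. Equilibrium propagation. *Front. Comput. Neurosci.*, 11, 2017.

Schmidt-Hieber, J. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48, 2020.

Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

Suzuki, T. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*, 2019.

Tresp, V. A Bayesian committee machine. *Neural Computation*, 12, 2000.

Zhang, T. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory*, 52, 2006.

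## A. Details on Sections 3 and 4

### A.1. Proofs of Theorem 3.2 and Proposition 4.1

Take $M$ independent samples as in Lemma C.2, and let $X(f)$ be the sum of the $M$ corresponding variables $\ell(f)$. Lemma C.1 applies with $\Pi=\pi$ and $r(f)=M\|f-h\|^2/12$, and $\hat\Pi$ is the law of the trained model $g$. Hence, for every $q$,

$$\frac M{12}\mathbf E\|g-h\|^2\le\frac M4\mathbf E_q\|f-h\|^2+\mathrm{KL}(q\|\pi).$$

This proves Proposition 4.1(a). It also proves Theorem 3.2, because $y-f_0(x)$ satisfies the noise condition by Hoeffding's lemma. Part (b) follows from

$$\|g-f_0\|^2\le2\|g-h\|^2+2\|h-f_0\|^2,\qquad R_\pi(h;M)\le2R_\pi(M)+2\|h-f_0\|^2.$$

For (c), let $M=N_p$ and $\Xi=\int e^{-X}d\pi$. For any $q$ we have $-\log\Xi\le\mathbf E_qX+\mathrm{KL}(q\|\pi)$. The variable $\mathbf E_qX$ is a sum of $M$ independent terms $v(z)/4-w(z)\xi/2$, where $v=\mathbf E_q(f-h)^2$ and $w=\mathbf E_q(f-h)$. Since $w^2\le v\le4$, each term has exponential moment at most $\mathbf Ee^{3v/8}\le1+\mathbf Ev$. Optimizing over $q$ gives $\mathbf E\,\Xi^{-1}\le e^{M\delta^2}$. By Jensen, Cauchy–Schwarz and Lemma C.1,

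$$\mathbf Ee^{M\|g-h\|^2/24}\le\Big(\mathbf E\Big[\Xi\int e^rd\hat\Pi\Big]\Big)^{1/2}\big(\mathbf E\,\Xi^{-1}\big)^{1/2}\le e^{M\delta^2/2}.$$

Apply Jensen with the power $6a/(\delta M)\le1$ to get $\mathbf Ee^{a\|g-h\|^2/(4\delta)}\le e^{3a\delta}$. The claim follows from $\|g-h\|\le\delta+\|g-h\|^2/(4\delta)$. □

### A.2. Proof of (1)

Fix a network in $\mathcal F_s$, its set of $s$ free parameters, and $\omega\le1$. Consider the box in which these parameters move by at most $\omega$ and all others stay zero. Its prior mass is at least

$$2^{-s}P^{-s}\Big(\frac\omega{2W}\Big)^s=\Big(\frac{\omega}{4PW}\Big)^s.\tag{3}$$

By induction, activations in layer $l$ are at most $(2W^2)^l$ in absolute value, and they move by at most $\omega l(2W^2)^l$ within the box. Choose $\omega^{-1}=nL(2W^2)^L$ and let $q$ be $\pi$ conditioned on the box. Outputs then move by at most $1/n$, and $\mathrm{KL}(q\|\pi)\le CsL\log(nW)$. □

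## B. Proofs for Section 5

### B.1. Proof of Theorem 5.1

**The limit.** Plain ensemble distillation is the two-block Gibbs sampler for the law proportional to

$$\prod_je^{-\alpha\mathcal L_j(f_j)-\beta|f_j(Z)-u|^2}\pi(df_j)\,du.$$

Since $\bar f(Z)$ is bounded, the transition density of $u$ is bounded below by a fixed positive function. Doeblin's condition gives convergence in total variation from any start. Integrating out $u$, the limiting law of $(f_1,\dots,f_m)$ is

$$Q\propto e^{-H}\pi^{\otimes m},\qquad H=\alpha\sum_j\mathcal L_j(f_j)+\beta\sum_j|f_j(Z)-\bar f(Z)|^2\ge0.$$

Let $\mathcal M_j$ be the set of networks that fit $D_j$ exactly and vanish on $Z$. Then $H=0$ on $\prod_j\mathcal M_j$, so $dQ/d\pi^{\otimes m}\le\prod_j\pi(\mathcal M_j)^{-1}$. By superadditivity of relative entropy, the marginals of $Q$ satisfy

$$\sum_j\mathrm{KL}(Q_j\|\pi)\le\sum_j\log\frac1{\pi(\mathcal M_j)}.\tag{4}$$

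**Memorization.** Consider the event that $x\cdot x'\le d/2$ whenever $x$ is a private input and $x'$ is a public input or another input of the same client. By Hoeffding's inequality, it fails with probability at most $n(N+N_p)e^{-d/8}\le2e^{-d/40}$. On this event, the clipped network

$$x\mapsto\sum_{(x_i,y_i)\in D_j}y_i\,\mathrm{ReLU}(8x_i\cdot x/d-5)$$

belongs to $\mathcal M_j$. Indeed, each pre-activation is $3$ at its own input and at most $-1$ at the other relevant inputs. The network stays in $\mathcal M_j$ when its $N(d+2)$ parameters move by at most $1/(4d+4)$. By (3) and (4),

$$\frac1m\sum_j\mathrm{KL}(Q_j\|\pi)\le B_0:=d(d+2)\log\big(16PW(d+1)\big)\le Cd^2\log d.$$

**The target.** Choose $k\le d$ with $d^3\le K:=2^k<2d^3$. For $\sigma:\{\pm1\}^k\to\{\pm1\}$, put $f_\sigma(x)=\sigma(x_{1:k})$. This function equals the clipped network

$$\sum_{c\in\{\pm1\}^k}2\sigma(c)\,\mathrm{ReLU}(c\cdot x_{1:k}-k+1).$$

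Equality persists when the $K(k+2)$ parameters move by at most $1/(4k+4)$. Conditioning $\pi$ on this box and using (3) proves (a) for every $\sigma$.

For uniformly random $\sigma$ and fixed $f$, Hoeffding's lemma gives $\mathbf E_\sigma e^{\lambda\langle f,f_\sigma\rangle}\le e^{\lambda^2/(2K)}$. Take $\lambda=\sqrt{2B_0K}$. Some $f_0=f_\sigma$ then satisfies

$$\log\mathbf E_{f\sim\pi}e^{\lambda\langle f,f_0\rangle}\le\frac{\lambda^2}{2K}=B_0.$$

This choice depends only on $d$. On the event above, the Donsker–Varadhan inequality gives

$$\frac1m\sum_j\mathbf E_{Q_j}\langle f_j,f_0\rangle\le\frac{2B_0}\lambda=\sqrt{\frac{2B_0}K}.$$

Average over the data and use symmetry among the clients. Both $\mathbf E\langle f_j,f_0\rangle$ and $\mathbf E\langle\bar f,f_0\rangle$ are at most $\sqrt{2B_0/K}+2e^{-d/40}$. Since $\|f-f_0\|^2\ge1-2\langle f,f_0\rangle$, part (b) follows. □

### B.2. Proof of Theorem 5.2

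Fix $D$ and $Z$. Let $p$ be the density of $u$ under $\Pi$. Its density under $\Pi_\tau^{\rm fed}$ is

$$\nu_\tau(u)\propto p(u)\prod_j\frac{\int e^{-(\tau\mathcal L_j(f)+|f(Z)-u|^2)/4}\,\pi_j(df)}{\int e^{-|f(Z)-u|^2/4}\,\pi_j(df)}.$$

Given $u$, the $g_j$ are independent with laws $\pi_j[u,\tau D_j]$. It therefore suffices to show that the law of the final $u$ tends to $\nu_1$. The initial $u$ has law exactly $\nu_0=p$.

All models are bounded, so we may differentiate under the integrals. With $h,f_j,g_j$ drawn as in one round,

$$b(u):=\nabla\log\nu_\tau(u)=\mathbf E\Big[h(Z)-u+\frac12\sum_j\big(f_j(Z)-g_j(Z)\big)\Big],$$

$$\nabla b=-I+\operatorname{Cov}h(Z)+\frac14\sum_j\big(\operatorname{Cov}f_j(Z)-\operatorname{Cov}g_j(Z)\big).$$

Each covariance has norm at most $N_p$. Thus $b$ is $\Lambda$-Lipschitz with $\Lambda=3mN_p$.

Since $0\le\sum_j\mathcal L_j\le4n$, the ratio $\psi_\tau=\nu_{\tau-1/n}/\nu_\tau$ is at most $e$. Start stage $\tau$ from $\nu_{\tau-1/n}$ and put $T=t\gamma=t^{1/3}$. We compare this stage with the diffusion $du_s=b(u_s)\,ds+\sqrt2\,dB_s$ in two steps.

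**Replacing sampled predictions by their means.** The sampled drift is $b(u)+\zeta$, where $\mathbf E[\zeta\mid u]=0$ and $|\zeta|^2\le16m^2N_p$. Let $\zeta'$ be a conditionally independent copy of $\zeta$. The relative entropy of one update with respect to $\mathcal N(u+\gamma b(u),2\gamma I)$ is at most

$$\log(1+\chi^2)=\log\mathbf Ee^{\gamma\zeta\cdot\zeta'/2}\le\gamma^2(16m^2N_p)^2/8,$$

by Hoeffding's lemma. The chain rule over $t$ steps and Pinsker's inequality give a total variation error of at most $4m^2N_pt^{-1/6}$.

**Passing to continuous time.** By Girsanov's theorem, the relative entropy of the diffusion with respect to the interpolated Euler scheme is

$$\frac14\int_0^T\mathbf E\big|b(u_s)-b(u_{\gamma\lfloor s/\gamma\rfloor})\big|^2ds,$$

where the expectation is under the diffusion. Its path law is at most $e$ times the stationary path law. By Lemma C.3(iv), the expression is at most $e\Lambda^2N_p\gamma T/2$. The total variation error is thus at most $\Lambda\sqrt{N_p}\,t^{-1/6}$.

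By reversibility, the diffusion at time $T$ has density $P_T^\tau\psi_\tau$ with respect to $\nu_\tau$, where $P^\tau$ is its semigroup. Markov kernels contract total variation, so the errors of the $n$ stages add:

$$\mathrm{TV}(\text{law of final }u,\ \nu_1)\le7nm^2N_p^{3/2}t^{-1/6}+\frac12\sum_\tau\mathbf E_{\nu_\tau}|P^\tau_T\psi_\tau-1|.\tag{5}$$

Both terms tend to zero, the second by Lemma C.3(i). □

### B.3. Proof of Theorem 5.3

The key point is that $\Pi$ does not depend on $D$. It can therefore serve as one prior on the whole federation. Condition on $Z$ and put

$$X=\frac14\sum_j\big(\mathcal L_j(g_j)-\mathcal L_j(f_0)\big),\qquad r=\frac N{12}\sum_j\|g_j-f_0\|^2.$$

By Lemma C.2 and independence, $\mathbf E_De^{-X}\le e^{-r}$. The tilted law in Lemma C.1 is $\Pi_1^{\rm fed}$.

Fix a law $q$ that does not depend on the data. Let $Q$ be generated like $\Pi$, except that $h\sim q$. The conditional laws of $u$ and of all $m$ students are unchanged, so

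$$\mathrm{KL}(Q\|\Pi)=\mathrm{KL}(q\|\pi_0).$$

The complexity of the teacher is thus paid once. Apply Lemma C.1, divide by $n/12$, and average over $Z$:

$$\frac1m\sum_j\mathbf E\|f_j-f_0\|^2\le\frac3m\sum_j\mathbf E_Z\mathbf E_Q\|g_j-f_0\|^2+\frac{12\,\mathrm{KL}(q\|\pi_0)}n.$$

Under $Q$, the teacher is independent of $Z$. Proposition 4.1(b) bounds the right side by

$$\frac{36}m\sum_jR_j(N_p)+42\,\mathbf E_q\|h-f_0\|^2+\frac{12\,\mathrm{KL}(q\|\pi_0)}n.$$

Taking the infimum over $q$ proves the first claim. The second follows by symmetry and because $R_\pi(M)$ is nonincreasing in $M$. For the third, convexity gives $\mathbf E\|\bar f-f_0\|^2\le\mathcal E$, and we apply Proposition 4.1(b) conditionally on $\bar f$. □

### B.4. Proof of Theorem 5.6

We first bound the likelihood ratio between the two laws in (2) in both directions. This shows that they are close, and it also lets us transfer mixing from one to the other.

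**Step 1: the likelihood ratio.** Fix $\tau$. We have $\Pi_\tau^{\rm fed}\propto e^Y\Pi_\tau^{\rm cen}$, where

$$Y=\frac\tau4\sum_j\big(\mathcal L_j(h)-\mathcal L_j(g_j)\big),\qquad|Y|\le S:=\sum_j\sum_{(x,y)\in D_j}|g_j(x)-h(x)|.$$

Put $A_\tau=\mathbf E_{\Pi_\tau^{\rm cen}}e^{2S}\ge1$, which is a function of $(D,Z)$. We claim that

$$\mathbf EA_\tau\le1+\varepsilon/2.\tag{6}$$

Draw $(D,Z)$ and then $(h,u,g)$ from $\Pi_\tau^{\rm cen}$, where $g=(g_1,\dots,g_m)$. Then $Z$ is independent of $(D,h)$. Given $h$, the variables $(Z,u,g)$ are independent of $D$, and each $g_j$ is distributed as in Proposition 4.1.

Replacing one private sample changes $\tau\mathcal L_D/4$ by at most $1$. It therefore changes the density of $h$ given $D$ by a factor of at most $e^2$, as for the exponential mechanism (McSherry & Talwar, 2007). By Bayes' rule, given $(h,g)$ and all other samples, each sample has density at most $e^2$ with respect to its original law.

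For $v\in[0,2]$ we have $e^{2v}\le1+27v$. Also $27e^2\le200$ and $\|\cdot\|_{L^1(\rho_j)}\le\kappa\|\cdot\|$. Bounding the factors of $e^{2S}$ one at a time by conditional expectation gives

$$\mathbf E[e^{2S}\mid h,g]\le\prod_j\big(1+200\kappa\|g_j-h\|\big)^N\le\frac1m\sum_je^{200\kappa n\|g_j-h\|}.$$

Proposition 4.1(c) applies with $a=200\kappa n$, because $6a\delta\le0.6$. Hence $\mathbf EA_\tau\le e^{0.4\varepsilon}\le1+\varepsilon/2$, which is (6).

**Step 2: part (a).** If a probability law $Q'$ is proportional to $wQ$, then $\mathrm{TV}(Q,Q')\le\mathbf E_Q|w-1|$. Therefore

$$\mathrm{TV}(\Pi_1^{\rm fed},\Pi_1^{\rm cen})\le A_1-1.$$

Couple the output maximally with the students $g$ under $\Pi_1^{\rm cen}$, and draw $h$ from its conditional law given $g$. By (6) and Proposition 4.1(a),

$$\mathbf E\|f_j-h\|\le2\,\mathbf E(A_1-1)+\mathbf E\|g_j-h\|\le\varepsilon+\sqrt3\,\delta\le2\varepsilon.$$

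**Step 3: transferring the mixing bound.** Fix $\Gamma$-mixing data $D$, public inputs $Z$, and a stage $\tau$. Drop $\tau$ from the notation, and let $\mu$ be the law of $u$ under $\Pi^{\rm cen}$. Then

$$\varrho:=\frac{d\nu}{d\mu}=\frac{\mathbf E_{\Pi^{\rm cen}}[e^Y\mid u]}{\mathbf E_{\Pi^{\rm cen}}e^Y}.$$

Both $\mathbf E_{\Pi^{\rm cen}}e^{Y}$ and $\mathbf E_{\Pi^{\rm cen}}e^{-Y}$ are at most $\sqrt A$. Jensen's inequality then gives

$$\mathbf E_\mu\varrho^2\le A^2,\qquad\mathbf E_\mu\varrho^{-1}\le A.\tag{7}$$

Under $\mu$, we have $u=f_\theta(Z)+\xi$, where $\theta$ follows the centralized law. The map $\theta\mapsto f_\theta(Z)$ is $G\sqrt{N_p}$-Lipschitz. By tensorization, $\mu$ satisfies a Poincaré inequality with constant $C_\mu=1+\Gamma N_p$.

Let $F=P_T\psi$. Since $0\le\psi\le e$ and $\mathbf E_\nu\psi=1$, we have $\mathbf E_\nu\psi^2\le e$. As $\Lambda T\ge1$, Lemma C.3(ii) and (iii) give

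$$\mathbf E_\nu|\nabla F|^2\le\frac1T,\qquad\sup|\nabla F|\le3\sqrt\Lambda.$$

Using the Poincaré inequality, Cauchy–Schwarz and (7),

$$\operatorname{Var}_\mu F\le3C_\mu\sqrt\Lambda\;\mathbf E_\mu|\nabla F|\le3C_\mu\sqrt\Lambda\,\big(\mathbf E_\mu\varrho^{-1}\big)^{1/2}\big(\mathbf E_\nu|\nabla F|^2\big)^{1/2}\le3C_\mu\sqrt{A\Lambda/T}.$$

Since $\mathbf E_\nu F=1$, a second use of Cauchy–Schwarz and (7) yields

$$\frac12\mathbf E_\nu|F-1|\le\mathbf E_\nu|F-\mathbf E_\mu F|\le A\sqrt{\operatorname{Var}_\mu F}\le2A^{5/4}C_\mu^{1/2}\Lambda^{1/4}t^{-1/12}.\tag{8}$$

**Step 4: part (b).** By (6), Markov's inequality and a union bound, all $n$ values $A_\tau$ are at most $2n/\varepsilon$ with probability at least $1-\varepsilon$. So, with probability at least $1-2\varepsilon$, (5) and (8) bound the total variation distance between the output and its limit by

$$7nm^2N_p^{3/2}t^{-1/6}+2n(2n/\varepsilon)^{5/4}(1+\Gamma N_p)^{1/2}(3mN_p)^{1/4}t^{-1/12}.$$

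This is at most $\varepsilon$ for the stated $t$. The expected distance is then at most $3\varepsilon$, which adds at most $6\varepsilon$ to the bound of Step 2. □

### B.5. Proof of Proposition 5.7

**(a)** Let the inputs be $\{0,1,\dots,K\}$. Give each $k\ge1$ mass $1/(2(N+N_p))$, and put the rest on $0$. Under $\pi$, let $f(0)=0$ and let $f(1),\dots,f(K)$ be independent uniform signs. Draw $f_0\sim\pi$ and use noiseless labels. The point mass at $f_0$ gives $R_\pi(M)\le4K\log2/M$.

Every trained law is a product over the inputs. Hence the law of the messages does not depend on $f_0(k)$ when $k\notin Z$. With probability at least $1/2$, a given $k$ occurs in neither $Z$ nor $D_j$. Then $f_0(k)$ is independent of everything client $j$ sees, and its expected squared error at $k$ is at least $1$. Summing over $k$ proves the claim.

**(b)** Let $x$ be uniform on $\{\pm1\}^K$, and let $\pi$ be uniform on the coordinate functions $\chi_J(x)=x_J$. Under $P_J$, labels are $y=x_J$, so $R_\pi(n)\le4\log K/n$. Under $P_0$, labels are independent uniform signs. Then $dP_J/dP_0=\prod_i(1+y_ix_{i,J})$.

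Fix $Z$ and all randomness of the protocol. Under $P_0$, the clients' samples are independent given the transcript. Put $e_{i,J}=\mathbf E_0[y_ix_{i,J}\mid\text{transcript}]$. The $nK$ signs $y_ix_{i,J}$ are independent, and the transcript has entropy at most $B$. Superadditivity of information and Pinsker's inequality give $\sum_{i,J}\mathbf E_0e_{i,J}^2\le2B$. Consequently,

$$\frac1K\sum_{i,J}\mathbf E_0|e_{i,J}|\le\sqrt{2nB/K}.$$

Consider client 1, which sees its sample and the transcript. Its view under $P_J$ has density $(1+y_1x_{1,J})\prod_{i\ge2}(1+e_{i,J})$ with respect to its view under $P_0$. Since $\prod_i(1+e_{i,J})\ge1-\sum_i|e_{i,J}|$, this law is within total variation $2\sum_i\mathbf E_0|e_{i,J}|$ of the law with density $1+y_1x_{1,J}\le2$.

For the client's clipped output $\hat f$, Bessel's inequality gives $\frac1K\sum_J|\langle\hat f,\chi_J\rangle|\le K^{-1/2}$. Therefore

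$$\frac1K\sum_J\mathbf E_J|\langle\hat f,\chi_J\rangle|\le\frac2{\sqrt K}+2\sqrt{\frac{2nB}K}\le5\sqrt{\frac{nB}K}.$$

The claim follows from $\|\hat f-\chi_J\|^2\ge1-2\langle\hat f,\chi_J\rangle$. □

## C. Auxiliary Lemmas

**Lemma C.1** (Zhang, 2006)**.** *Let $\Pi$ be a probability measure. Let $X$ be a random function with $\mathbf E\sup|X|<\infty$, and let $r\ge0$ be a fixed function with $\mathbf Ee^{-X}\le e^{-r}$ pointwise. Put $\Xi=\int e^{-X}d\Pi$ and $\hat\Pi=e^{-X}\Pi/\Xi$. Then $\mathbf E[\Xi\int e^rd\hat\Pi]\le1$, and for every fixed law $Q$,*

$$\mathbf E\int r\,d\hat\Pi\le\int\mathbf EX\,dQ+\mathrm{KL}(Q\|\Pi).$$

*Proof.* By Fubini, $\mathbf E[\Xi\int e^rd\hat\Pi]=\int\mathbf Ee^{r-X}d\Pi\le1$. Jensen's inequality gives $\mathbf E\int r\,d\hat\Pi\le-\mathbf E\log\Xi$. The Donsker–Varadhan inequality gives $-\log\Xi\le\int X\,dQ+\mathrm{KL}(Q\|\Pi)$. □

**Lemma C.2.** *Let $f,h$ take values in $[-1,1]$. Let $x\sim\rho_x$ and $y=h(x)+\xi$, where $\mathbf E[e^{\lambda\xi}\mid x]\le e^{\lambda^2/2}$ for all real $\lambda$. Then $\ell(f)=\frac14[(f(x)-y)^2-(h(x)-y)^2]$ satisfies*

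$$\mathbf E\ell(f)=\|f-h\|^2/4,\qquad\mathbf Ee^{-\ell(f)}\le e^{-\|f-h\|^2/12}.$$

*Proof.* With $\Delta=f(x)-h(x)$, we have $\ell(f)=\Delta^2/4-\Delta\xi/2$, and $\xi$ is conditionally centered. Since $\Delta^2\le4$, we get $\mathbf E[e^{-\ell(f)}\mid x]\le e^{-\Delta^2/8}\le1-\Delta^2/12$. □

**Lemma C.3.** *Let $\nu$ be a smooth positive probability density on $\mathbb R^M$ with finite second moment, and suppose that $\nabla\log\nu$ is $\Lambda$-Lipschitz. Let $P_T$ be the semigroup of $du_s=\nabla\log\nu(u_s)\,ds+\sqrt2\,dB_s$, and let $\psi$ be bounded. Then:*

*(i) $P_T\psi\to\mathbf E_\nu\psi$ in $L^2(\nu)$ as $T\to\infty$.*

*(ii) $\mathbf E_\nu|\nabla P_T\psi|^2\le\mathbf E_\nu\psi^2/(2eT)$.*

*(iii) $|\nabla P_T\psi|^2\le\Lambda\sup\psi^2/(1-e^{-2\Lambda T})$.*

*(iv) In stationarity, $\mathbf E|u_s-u_0|^2\le2Ms$.*

*Proof.* The semigroup is self-adjoint on $L^2(\nu)$, with Dirichlet form $\mathbf E_\nu|\nabla\psi|^2$, which vanishes only on constants. The spectral theorem gives (i). It gives (ii) because $\lambda e^{-2\lambda T}\le1/(2eT)$. Applied to the coordinate functions, it gives (iv) because $1-e^{-\lambda s}\le\lambda s$. Part (iii) follows from the reverse Poincaré inequality under the curvature bound $-\Lambda$ (Bakry et al., 2014, Theorem 4.7.2):

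$$P_T(\psi^2)-(P_T\psi)^2\ge\frac{1-e^{-2\Lambda T}}{\Lambda}\,|\nabla P_T\psi|^2.\qquad\square$$
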